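\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\GFP}{\mu\mathrm{GFP}}
\newcommand{\GPt}{\mu\mathrm{GP}^2}
\newcommand{\DL}{\mathcal{ALCQPIH}_{R^+}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decidability of Finite Satisfiability for Fixpoint Logics with Rational Grading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Part restrictions say that more than a given rational part of the neighbours of an object have some property. We allow them inside least and greatest fixpoints, together with inverse roles, and ask for finite models. Finite satisfiability is shown to be ExpTime-complete for the description logic $\DL$ (grading on simple roles, no nominals) extended with fixpoints. The same holds for two-variable guarded fixpoint logic with linear constraints on neighbours, which contains the two-way graded $\mu$-calculus. For relations of arbitrary arity, integer grading is undecidable. There we show that guarded fixpoint logic with rational grading alone, without equality and constants, has a 2ExpTime-complete finite satisfiability problem. The proofs lead to linear programs whose unknowns are indexed by tuples of ordered values, and we solve these by a \emph{sweeping technique}.
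\end{abstract}

\section{Introduction}

Expressive Description Logics (DLs) combine inverse roles, role hierarchies, transitive roles and number restrictions \cite{HST}. Number restrictions realize \emph{integer grading}. Yanchev \cite{Yan} adds \emph{rational grading} in the form of part restrictions $MrR.C$, read `more than an $r$-part of the $R$-neighbours are in $C$', and studies the resulting logic $\DL$. He argues for treating the two kinds of grading separately.

Many properties based on proportions are recursive. The concept
\[ \mu X.\ \mathsf{Seed}\sqcup M\tfrac12\,\mathsf{friend}.X \]
describes those who eventually adopt an opinion that spreads by majority from the seeds. Such properties are meant for finite populations, and finiteness has consequences. Suppose friendship is symmetric, everybody has three friends, and everybody adopts. Each non-seed has at least two friends who adopt earlier and at most one who adopts later. Counting edges shows that at least a quarter of the population are seeds. This inference uses both the order of the fixpoint stages and double counting.

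Each of these two arguments is well understood alone. For fixpoints without grading, Boja\'nczyk \cite{Boj} decided finite satisfiability of the two-way $\mu$-calculus. B\'ar\'any and Boja\'nczyk \cite{BB} did the same for guarded fixpoint logic \cite{GW}. For grading without fixpoints, finite satisfiability is in ExpTime for $\mathcal{ALCQI}$ \cite{LST} and for the two-variable guarded fragment with counting \cite{PH}. Linear constraints on neighbours \cite{DL,Baa} can be added to that fragment \cite{BOPT} at the same cost \cite{BLT}, and separate global constraints keep it decidable \cite{BLPT}. Fixpoints, inverses and integer grading have been combined over unrestricted models \cite{CDL,BLMV}, by methods that produce infinite trees. To our knowledge, finite satisfiability was not known to be decidable for this combination, even without part restrictions.

Beyond two variables the known results are negative. The guarded fragment becomes undecidable with integer grading \cite{Gra}, and also with percentage quantifiers \cite[Theorem~9]{BOPT}. The latter proof uses equality to recover integer grading.

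We prove that finite satisfiability is ExpTime-complete for a two-variable fixpoint logic $\GPt$ with both kinds of grading, and hence for $\DL$ with fixpoints. We also prove that it is 2ExpTime-complete for a logic $\GFP$, the equality-free guarded fixpoint logic of arbitrary arity with rational grading. In both logics recursion may pass through the grading, and fixpoints may alternate freely.

The central step is an algorithm for linear programs indexed by tuples of rationals and invariant under order automorphisms. Such programs were solved by Ghosh, Hofman and Lasota \cite{GHL} when the indices carry only equality. Hofman and Lasota \cite{HL} treated ordered indices when each equation involves a single value. We need tuples of ordered values, and we know of no earlier algorithm for this case. Our tests are modelled on the reachability criterion for continuous Petri nets \cite{FH}, which consists of a state equation and a forward and a backward firing condition. The proofs of the lemmas are in the appendix.

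\section{Syntax and Semantics of $\GFP$ and $\GPt$}

Signatures are relational and have no constants. Structures are finite and nonempty. We write $[j]$ for $\{1,\dots,j\}$.

\begin{definition}
\emph{Formulas} are built from $\top$, $\bot$, literals and expressions $X(\bar z)$, where $X$ is a fixpoint variable, by $\wedge$, $\vee$ and the following two rules.
\begin{enumerate}
\item If the free first-order variables of $\psi$ are among the distinct variables $\bar x$, then $[\mu X\bar x.\psi](\bar z)$ and $[\nu X\bar x.\psi](\bar z)$ are formulas.
\item Let $\bar x\bar y$ be distinct variables, with $\bar y$ nonempty. Then
\[ \textstyle\sum_i c_i\cdot\#\bar y\,(\alpha_i\wedge\psi_i)\ \rhd\ d \]
is a \emph{counting formula} with \emph{parameters} $\bar x$. Here $\rhd\in\{>,\ge\}$, and $c_i\neq0$ and $d$ are integers. Each \emph{guard} $\alpha_i$ is an atom of the signature whose variables are exactly $\bar x\bar y$. If $\bar x\bar y$ is a single variable, $\alpha_i$ may also be $\top$. The free first-order variables of $\psi_i$ are among $\bar x\bar y$, and $\psi_i=\top$ whenever $c_i<0$.
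\end{enumerate}
In $\GFP$ there is no equality, and always $d=0$. In $\GPt$ there are two first-order variables, all arities are at most two, equality literals are allowed, and $d=0$ is required only of counting formulas without parameters.
\end{definition}

The term $\#\bar y\,\theta$ denotes the number of tuples $\bar y$ that satisfy $\theta$. Every formula is monotone in its fixpoint variables, and $\mu$ and $\nu$ denote least and greatest fixpoints. We assume that each fixpoint variable has a single definition. The size $|\varphi|$ counts repeated subformulas once, and numbers are written in binary. The \emph{width} $k\geq1$ is the greatest arity of a relation symbol or fixpoint variable. For $\GPt$ we take $k=2$.

Both logics are closed under negation, by duality and the identity $\#(\alpha\wedge\psi)=\#\alpha-\#(\alpha\wedge\neg\psi)$. The guarded quantifiers are $\#\bar y(\alpha\wedge\psi)>0$ and $\#\bar y(\alpha\wedge\psi)-\#\bar y\,\alpha\ge0$. The part restriction with $r=p/q$ is $q\cdot\#\bar y(\alpha\wedge\psi)-p\cdot\#\bar y\,\alpha>0$. Proportions of the whole domain, as in the example above, are also expressible.

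The concepts of $\DL$ \cite{Yan} are built from concept names by Boolean operations, $\exists R.C$, $\forall R.C$, ${\geqslant}nR.C$, ${\leqslant}nR.C$, $MrR.C$ and $WrR.C=\neg MrR.\neg C$. Here $R$ is a role name or its inverse, and $r\in(0,1)$ is rational. A role hierarchy is given and some roles are declared transitive. In the last four constructors $R$ must be \emph{simple}, that is, have no transitive sub-role. The logic $\mu\DL$ adds concept variables and the concepts $\mu X.C$ and $\nu X.C$. In these, $X$ must occur under an even total number of negations and $\leqslant$-restrictions.

\begin{lemma}\label{l:dl}
Finite satisfiability of $\mu\DL$-concepts with respect to role hierarchies and terminologies reduces in polynomial time to finite satisfiability of $\GPt$.
\end{lemma}

\section{A Certificate for $\GFP$ and $\GPt$}

Fix a sentence $\varphi$. Give each fixpoint variable a positive \emph{priority} $\Omega(X)$, odd for $\mu$ and even for $\nu$, so that $\Omega(X)>\Omega(Y)$ whenever the definition of $Y$ occurs inside that of $X$.

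A \emph{position} in a structure is a pair $\pi=(\psi,s)$, where $\psi$ is a subformula and $s$ assigns elements to its free first-order variables. Its priority $\Omega(\pi)$ is $\Omega(X)$ if $\psi=X(\bar z)$, and $0$ otherwise. The \emph{steps} between positions are as follows, with assignments restricted to free variables.
\begin{itemize}
\item From a conjunction or disjunction there is a step to each of its two parts.
\item From $X(\bar z)$ and from $[\eta X\bar x.\psi](\bar z)$, where $\eta\in\{\mu,\nu\}$, there is a step to the body $\psi$ of $X$, with $\bar x\mapsto s(\bar z)$.
\item From a counting formula there is a step to $(\psi_i,s\bar b)$ whenever $c_i>0$ and $\alpha_i(s\bar b)$ holds.
\end{itemize}

A \emph{complex} on a set is a family of subsets, called \emph{faces}, which contains the singletons and is closed under subsets. A \emph{face-tuple} is a tuple, possibly with repetitions, whose entries form a face. An \emph{annotation} of a structure consists of
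\begin{itemize}
\item a complex in which the arguments of every fact form a face;
\item a set of \emph{marked} positions $(\psi,s)$, where the range of $s$ is a face;
\item a \emph{rank} $r_p(\pi)\in\Q$ for each marked $\pi$ and each odd priority $p$.
\end{itemize}
A step from a marked $\pi$ to $\pi'$ is \emph{safe} if $\pi'$ is marked and $r_p(\pi')\le r_p(\pi)$ for all odd $p\ge\max(\Omega(\pi),\Omega(\pi'))$, with strict inequality when $p=\Omega(\pi)$. This is a form of progress measure \cite{Jur}.

For a marked counting position $\pi=(\psi,s)$, let $\gamma(\pi,\bar b)$ be the sum of those $c_i$ for which $\alpha_i(s\bar b)$ holds and either $c_i<0$ or the step to $(\psi_i,s\bar b)$ is safe. It is zero unless $s\bar b$ is a face-tuple.

\begin{definition}
An annotation is a \emph{certificate} if the following hold.
\begin{description}
\item[(C1)] The position $(\varphi,\emptyset)$ is marked. Marked literals are true and $\bot$ is unmarked. From a marked disjunction some step is safe. From a marked conjunction, fixpoint formula or $X(\bar z)$ all steps are safe.
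\item[(C2)] Every marked counting position $\pi$ satisfies $\sum_{\bar b}\gamma(\pi,\bar b)\rhd d$.
\end{description}
\end{definition}

\begin{lemma}\label{l:cert}
A finite structure satisfies $\varphi$ iff it has a certificate. The faces can be taken to have at most $k$ elements.
\end{lemma}

\section{Constructing a Certificate}\label{s:sys}

A \emph{$j$-type}, for $0\le j\le k$, is a structure on $[j]$ with an annotation that has all subsets as faces and satisfies (C1). A type includes its actual ranks, so there are infinitely many types. In an annotated structure satisfying (C1), every injective face-tuple of length $j\le k$ has a $j$-type.

For an injection $\iota:[i]\to[j]$, let $\tau|\iota$ be the $i$-type induced by a $j$-type $\tau$. We say that $\tau$ \emph{extends} $\sigma$ if $\tau|\iota=\sigma$ for the inclusion $\iota$. We write $\gamma_\tau$ for $\gamma$ computed in $\tau$.

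We introduce an unknown $n(\tau)\ge0$ for each type, intended to count the injective face-tuples of that type. Let $\sigma$ be an $i$-type with a marked counting position $\pi=(\psi,s)$, where $s$ is onto $[i]$. Put
\[ L_{\sigma,\pi}(n)=\sum_{j=i}^{k}\ \sum_{\tau}\ \sum_{\bar b}\ \gamma_\tau(\pi,\bar b)\,n(\tau). \]
Here $\tau$ ranges over the $j$-types extending $\sigma$. The tuple $\bar b\in[j]^{|\bar y|}$ ranges over those in which $i+1,\dots,j$ all occur, with their first occurrences in this order. For the intended $n$, the number $L_{\sigma,\pi}(n)$ is the sum of the left sides of (C2) over all tuples of type $\sigma$.

For a rational $\eps>0$, the system $\Sigma_\eps(\varphi)$ has the following rows.
\begin{description}
\item[(R1)] $n(\tau)=n(\tau|\iota)$ for every permutation $\iota$.
\item[(R2)] $n(\sigma)\ge\eps\sum_\tau n(\tau)$ for every $i$-type $\sigma$ with $i<k$, where $\tau$ ranges over the $(i+1)$-types extending $\sigma$.
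\item[(R3)] $L_{\sigma,\pi}(n)\ge0$ if $\rhd$ is $\ge$, and $L_{\sigma,\pi}(n)\ge\eps\, n(\sigma)$ if $\rhd$ is $>$.
\end{description}
A solution is \emph{proper} if it is rational and nonnegative, has finitely many nonzero unknowns, and gives a positive value to some $1$-type.

\subsection{Rational grading in arbitrary arity}

A proper solution gives a model in which tuples are counted with weights. The next lemma removes the weights exactly, also for tuples with repeated entries.

\begin{lemma}\label{l:weights}
Let $C$ be a complex on a finite nonempty set. Let $w$ assign positive rationals to its faces and $0$ to all other sets. There are a complex $B$ on a finite nonempty set and a map $h:B\to C$, sending faces to faces, with the following property. For every face-tuple $\bar u$ of $B$ and every $\ell\ge1$ with $|\bar u|+\ell\le k$, the function
\[ \bar c\ \mapsto\ \#\{\bar v:\ \bar u\bar v\text{ is a face-tuple and }h(\bar v)=\bar c\} \]
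on $\ell$-tuples is a positive multiple of $\bar c\mapsto w(h(\bar u)\cup\bar c)$.
\end{lemma}

\begin{lemma}\label{l:gfp}
Let $\varphi\in\GFP$. If $\varphi$ has a finite model, then $\Sigma_\eps(\varphi)$ has a proper solution for all small $\eps$. If $\Sigma_\eps(\varphi)$ has a proper solution for some $\eps$, then $\varphi$ has a finite model.
\end{lemma}

\subsection{Both kinds of grading in two variables}

For $\GPt$ we keep (R1) and (R2), and we keep (R3) for $0$-types. The remaining rows must respect integrality.

Let $\pi_1,\dots,\pi_t$ be the marked counting positions with a parameter in a $1$-type $\sigma$. A \emph{kind} is a vector $\kappa\in\mathbb Z^t$ in which $\kappa_l$ is the sum of some of the coefficients of $\pi_l$. A $2$-type $\tau$ extending $\sigma$ has the kind $(\gamma_\tau(\pi_l,2))_{l\le t}$. Let $v$ be a vector of natural numbers indexed by kinds. It is \emph{correct} if
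\[ \gamma_\sigma(\pi_l,1)+\textstyle\sum_\kappa v(\kappa)\kappa_l\ \rhd_l\ d_l\qquad(l\le t). \]
It is a \emph{period} if $\sum_\kappa v(\kappa)\kappa_l\ge0$ for all $l$. An element of type $\sigma$ satisfies (C2) iff the numbers of its neighbours of each kind form a correct vector. Adding a period preserves correctness. These notions do not depend on the ranks of $\sigma$ beyond their order.

\begin{lemma}\label{l:hull}
In time exponential in $|\varphi|$ one can compute a set $B_\sigma$ of correct vectors and a set $P_\sigma$ of periods, with entries of polynomial length, such that every correct vector is a rational convex combination of $B_\sigma$ plus a nonnegative rational combination of $P_\sigma$.
\end{lemma}

We add unknowns $n'(\sigma,b)$ for $b\in B_\sigma$ and $n''(\sigma,p)$ for $p\in P_\sigma$, and the following rows.
\begin{description}
\item[(R4)] $n(\sigma)=\sum_b n'(\sigma,b)$ and $n(\sigma)\ge\eps\sum_p n''(\sigma,p)$.
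\item[(R5)] $\sum_\tau n(\tau)=\sum_b n'(\sigma,b)\,b(\kappa)+\sum_p n''(\sigma,p)\,p(\kappa)$ for each kind $\kappa$, where $\tau$ ranges over the $2$-types of kind $\kappa$ extending $\sigma$.
\end{description}

\begin{lemma}\label{l:two}
With this system as $\Sigma_\eps(\varphi)$, Lemma~\ref{l:gfp} holds for $\varphi\in\GPt$.
\end{lemma}

\section{Sweeping Technique}

The systems above are infinite, and we have no bound in advance on the number of ranks in a solution. We solve them using their symmetry.

\subsection{Ordered programs}

Let $\Aut$ be the automorphism group of $(\Q,<)$. For finite $S\subset\Q$, let $\Aut_S$ be the subgroup fixing every point of $S$. The \emph{$S$-intervals} are the $|S|+1$ open intervals into which $S$ cuts $\Q$.

\begin{definition}
An \emph{ordered program} has finitely many column labels and row labels, each with an arity. A \emph{column} or \emph{row} $e$ is a label with an increasing tuple of rationals of that arity, whose set of entries is $\val(e)$. The program gives a rational $c(e)(y)$ for each column $e$ and row $y$, such that
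\begin{enumerate}
\item $c(e)(y)\ne0$ implies $\val(y)\subseteq\val(e)$, and
\item $c(ge)(gy)=c(e)(y)$ for all $g\in\Aut$.
\end{enumerate}
\end{definition}

Thus a program is given by a finite table. Say that $e$ \emph{contains} $S$ if $S\subseteq\val(e)$. Let $c_S(e)$ be the vector $c(e)$ restricted to the rows containing $S$.

Let $E$ be an $\Aut_S$-invariant set of columns containing $S$. An \emph{$S$-solution in $E$} is a finitely supported $x:E\to\Q_{\ge0}$ with $\sum_e x(e)c_S(e)=0$. The union of the supports of these solutions is $\core_S(E)$. It is $\Aut_S$-invariant and monotone in $E$. The \emph{core} of the program is $\core_\emptyset$ of the set of all columns.

\subsection{The tests}

Fix $S$ and $E$. Orbits are taken under $\Aut_S$, and only rows containing $S$ are considered.

\paragraph{Mass test.} For a column orbit $O$ and a row orbit $O'$, put $\bar c(O,O')=\sum_{y\in O'}c(e)(y)$, where $e\in O$ is arbitrary. Consider the finite system
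\[ \textstyle\sum_{O\subseteq E}\bar x(O)\,\bar c(O,O')=0\quad\text{for all }O',\qquad \bar x\ge0. \]
The test \emph{rejects} the columns of $O$ if $\bar x(O)=0$ in all its solutions.

\paragraph{Sweeps.} Fix an $S$-interval $I$. We consider pairs $(e,a)$ with $e\in E$ and $a\in\val(e)\cap I$. The \emph{downward sweep} of $I$ starts from $D_0=\emptyset$ and computes
\begin{align*}
E_t(a)&=\{e\in E:\ a\in\val(e),\ (e,b)\in D_t\text{ for all }b\in\val(e)\cap I\text{ with }b>a\},\\
D_{t+1}&=\{(e,a):\ e\in\core_{S\cup\{a\}}(E_t(a))\}.
\end{align*}
The sets $D_t$ are $\Aut_S$-invariant and increase. Pairs have finitely many orbits, so the sequence stabilizes. The pairs in its limit are \emph{cleared}. The sweep \emph{rejects} $e$ if some pair $(e,a)$ is not cleared. The \emph{upward sweep} uses $b<a$ instead.

Informally, the downward sweep checks that a solution can start at its greatest value and continue downwards.

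\begin{lemma}\label{l:sound}
No test rejects a column of $\core_S(E)$.
\end{lemma}

The converse needs two facts about the order. The first says that a stationary distribution on increasing tuples exists once negative masses are allowed. Its proof adapts the standard filling argument for simplicial groups.

\begin{lemma}\label{l:signed}
For each open interval $I$ there are finite rational linear combinations $\omega_j$ of increasing $j$-tuples from $I$, for $j\ge0$, such that $\omega_0$ is the empty tuple and deleting any one coordinate maps $\omega_j$ to $\omega_{j-1}$.
\end{lemma}

The second is a fragment of the known description of canonical orderings of tuples (cf.\ \cite{NPRV}). We prove it for completeness.

\begin{lemma}\label{l:dom}
Let $\sqsubseteq$ be an $\Aut_S$-invariant total preorder on an orbit $O$, with at least two classes. Then some coordinate $\lambda$ of the tuples, with values outside $S$, is \emph{dominant}: either $\lambda(e)<\lambda(e')$ always implies $e\sqsubset e'$, or $\lambda(e)>\lambda(e')$ always implies $e\sqsubset e'$.
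\end{lemma}

\begin{lemma}\label{l:complete}
If the mass test and both sweeps of every $S$-interval reject nothing, then $\core_S(E)=E$.
\end{lemma}

Lemma~\ref{l:complete} is the upshot of the technique. If a column is outside the core, an invariant ordering of the row vectors separates it from zero. Either the columns have a greatest order of magnitude, and the mass test rejects, or their magnitude is governed by one value, and a sweep rejects.

\begin{lemma}\label{l:alg}
The core of a program with $N$ labels, arities at most $m\ge1$ and $b$-bit entries can be computed in time $(N2^m)^{O(m)}b^{O(1)}$.

Suppose the entries are $p+q\eps$ with integers $|p|,|q|\le\Delta$. Then one can compute $\eps_0>0$, in time polynomial in $N2^m$ and $\log\Delta$, such that the core is the same for all rational $\eps\in(0,\eps_0]$.
\end{lemma}

\section{Correctness of the Algorithm}

\begin{theorem}\label{t:main}
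Finite satisfiability is
\begin{enumerate}
\item 2ExpTime-complete for $\GFP$, and ExpTime-complete for each fixed width $k\ge2$;
\item ExpTime-complete for $\GPt$;
\item ExpTime-complete for $\mu\DL$-concepts with respect to role hierarchies and terminologies.
\end{enumerate}
\end{theorem}

\begin{proof}
Add a slack unknown to each inequality of $\Sigma_\eps(\varphi)$. Every unknown and every row is indexed by a type together with finite information. Take the ranks of this type, in increasing order, as its values, and everything else as its label. An unknown occurs only in rows indexed by restrictions of its type. The coefficients depend only on the order of the ranks. So we have an ordered program with entries $p+q\eps$.

The algorithm computes $\eps_0$, and accepts iff the core for $\eps_0$ contains $n(\sigma)$ for some $1$-type $\sigma$. It is correct by Lemmas~\ref{l:gfp}, \ref{l:two} and~\ref{l:alg}.

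A type has at most $|\varphi|k^k$ possible facts and as many positions, so it has at most $m=|\varphi|^2k^k$ ranks. The number of labels and the bound $\Delta$ are $2^{m^{O(1)}}$, using Lemma~\ref{l:hull} for $\GPt$. Hence the running time is $2^{m^{O(1)}}$. With Lemma~\ref{l:dl} this gives all the upper bounds.

The lower bounds come from the guarded fragment \cite{Gra}, which is already 2ExpTime-hard for equality-free rules \cite{CGK}, and from $\mathcal{ALC}$ with terminologies \cite{Schild}. Both have the finite model property.\qed
\end{proof}

\section{Conclusion}

Recursion through rational grading does not raise the complexity of finite model reasoning in the logics considered. With two variables it can be combined with integer grading. With higher arities it remains decidable when kept apart from integer grading and equality, either of which leads to undecidability \cite{Gra,BOPT}.

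Our results concern finite structures and logics without nominals. Recursive rational grading over infinite structures with finite neighbourhoods, the semantics of \cite{Yan}, is not settled here.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{l:dl}}

Put the concepts in negation normal form. Let $\mathcal I$ satisfy the role inclusions, but not necessarily transitivity. Define $\mathcal I^+$ by adding to each $R^{\mathcal I}$ the transitive closures of $T^{\mathcal I}$, for all transitive sub-roles $T$ of $R$, including $R$ itself if it is transitive. Then $\mathcal I^+$ satisfies the inclusions and transitivity, and it agrees with $\mathcal I$ on simple roles. If $\mathcal I$ already satisfies transitivity, then $\mathcal I^+=\mathcal I$.

Replace each $\exists R.C$ by $\exists R.C\sqcup\bigsqcup_T\mu Z.\exists T.(C\sqcup Z)$, with a fresh $Z$ for each such $T$, and replace $\forall R.C$ dually. By induction, the new concept has in $\mathcal I$ the extension that the old one has in $\mathcal I^+$. So the transitivity declarations can be dropped.

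The standard two-variable translation now applies. Gradings become counting formulas with one parameter. For example, ${\leqslant}nR.C$ becomes
\[ \#y\,(R(x,y)\wedge\neg C(y))-\#y\,R(x,y)\ge-n. \]
Role inclusions and the terminology become guarded universal sentences. There are polynomially many distinct subformulas.\qed

\subsection*{Proof of Lemma~\ref{l:cert}}

On a fixed finite structure, a counting formula at $s$ is equivalent to a disjunction of conjunctions. The disjunction ranges over the sets $U$ of pairs $(i,\bar b)$ with $c_i>0$ and $\alpha_i(s\bar b)$, such that
\[ \textstyle\sum_{(i,\bar b)\in U}c_i+\sum_{c_i<0}c_i\cdot\#\bar y\,\alpha_i\ \rhd\ d. \]
The conjunction is that of the $\psi_i(s\bar b)$ for $(i,\bar b)\in U$. So the usual model-checking parity game applies \cite{EJ,GW}. At a counting position the verifier chooses $U$ and the refuter chooses a member of it. The verifier wins an infinite play iff the greatest priority seen infinitely often is even. The structure satisfies $\varphi$ iff she wins from $(\varphi,\emptyset)$, and then she has a positional winning strategy.

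Given such a strategy, take as faces the singletons, the argument sets of facts, and their subsets. Mark the positions reachable under the strategy. Their assignments range over faces. For odd $p$, consider the graph of the steps allowed by the strategy between marked positions of priority at most $p$. No cycle in it passes through priority $p$. Let $r_p(\pi)$ be the greatest number of positions of priority $p$ on a path from $\pi$ in this graph, or $0$ if $\Omega(\pi)>p$. All steps allowed by the strategy are then safe, so (C1) and (C2) hold.

Conversely, a certificate lets the verifier use only safe steps. Suppose the greatest priority seen infinitely often in such a play were an odd $p$. From some point on, $r_p$ would never increase and would decrease infinitely often. This is impossible, since there are finitely many ranks.\qed

\subsection*{Proof of Lemma~\ref{l:weights}}

We consider triples $(B,h,\theta)$, where $\theta$ gives a positive rational weight to each face-tuple of length $1,\dots,k$, independently of the order of its entries. Put
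\[ V(\bar u,\ell)(\bar c)=\textstyle\sum\{\theta(\bar u\bar v):\ \bar u\bar v\text{ is a face-tuple and }h(\bar v)=\bar c\}. \]
The triple is \emph{balanced} if each $V(\bar u,\ell)$ is a multiple of $w(h(\bar u)\cup\cdot\,)$. The factor is then positive, because $V(\bar u,\ell)$ is nonnegative and nonzero. Multiplying all weights of one length by a positive constant preserves balance.

The triple with $B=C$, $h$ the identity and $\theta$ given by $w$ is balanced. For $j=1,\dots,k$ in turn, we pass from a balanced triple with $\theta=1$ on lengths below $j$ to one with $\theta=1$ on lengths up to $j$. This proves the lemma. In both steps below, the new vertices lie over old ones, and $h$ is composed with the projection.

\smallskip\noindent\emph{Step 1: non-injective $j$-tuples get weight $1$.}
Scale so that $\theta\le\frac12$ on length $j$. Replace each vertex by $n\geq k$ copies, and call a set a face if its projection is one. Tuples of length other than $j$ inherit their weight, so balance for those lengths is kept.

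A face-tuple $\bar t$ of length $j$ has $n^j$ lifts, of which $\delta(\bar t)\le j^2n^{j-1}$ are non-injective. Give these weight $1$, and give each injective lift the weight
\[ \frac{n^j\theta(\bar t)-\delta(\bar t)}{n^j-\delta(\bar t)}. \]
For large $n$ this lies in $(0,1)$. The lifts of $\bar t$ have total weight $n^j\theta(\bar t)$.

Let $|\bar u|+\ell=j$, and let $\Lambda$ be the line spanned by $w(h(\bar u)\cup\cdot\,)$. Write $V'$ for the new vectors. If a lift $\bar u'$ of $\bar u$ is non-injective, all its extensions to length $j$ have weight $1$. Deleting a repetition from $\bar u'$ therefore leaves $V'(\bar u',\ell)$ unchanged, and balance for length $j-1$ gives $V'(\bar u',\ell)\in\Lambda$. The sum of $V'(\bar u',\ell)$ over all lifts is $n^jV(\bar u,\ell)\in\Lambda$. Permuting copies shows that all injective lifts have the same vector. So this vector lies in $\Lambda$ too.

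\smallskip\noindent\emph{Step 2: injective $j$-tuples get weight $1$.}
Now each $j$-element face $F$ has a weight $\rho(F)\in(0,1)$. Let $A$ be the vertex set and $L=(k|A|)^{j-1}$. Let $G=(\mathbb Z/M)^L$, and let $P_0\subseteq G$ consist of the vectors with a zero coordinate. Then $|P_0|\le L|G|/M$. For any $g_1,\dots,g_L\in G$ there is $g$ with all $g+g_l\in P_0$: cancel the $l$-th coordinate of $g_l$. Choose $M$ large and divisible by all denominators of the $\rho(F)$. Then choose sets $P_F\supseteq P_0$ with $|P_F|=\rho(F)|G|$.

Call a subset of $A\times G$ \emph{admissible} if, whenever $j$ of its pairs lie over the $j$ vertices of a face $F$, their second components have their sum in $P_F$. The new faces are the admissible sets that project to faces. The new vertices are the pairs that form such a set alone.

A partial map $f:A\times[k]\to G$ is admissible if the set of all pairs $(a,f(a,t))$ is. Every admissible partial map extends to a total one, one argument at a time. Indeed, each new argument is subject to at most $L$ conditions of the form $g+g_l\in P_F$. Let $f$ be uniformly random among the admissible total maps.

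Give new face-tuples of length at most $j$ the weight $1$. For $l>j$, give $((a_1,g_1),\dots,(a_l,g_l))$ the weight
\[ \theta(a_1,\dots,a_l)\cdot\Pr[f(a_t,t)=g_t\text{ for all }t\le l]. \]
The probability is positive exactly for admissible tuples. The weight is symmetric, because the distribution of $f$ is invariant under permutations of $[k]$.

Fix a new face-tuple over $\bar u$, and an old face-tuple $\bar u\bar v$ with $|\bar v|=\ell\geq 1$. We compute the total weight of the extensions of the new tuple that lie over $\bar v$.
\begin{itemize}
\item If $|\bar u|+\ell<j$, or if $|\bar u|+\ell=j$ and $\bar u\bar v$ is non-injective, there is no constraint. The total is $|G|^\ell=|G|^\ell\theta(\bar u\bar v)$.
\item If $|\bar u|+\ell=j$ and $\bar u\bar v$ enumerates a face $F$, the total is $|G|^{\ell-1}|P_F|=|G|^\ell\theta(\bar u\bar v)$.
\item If $|\bar u|+\ell>j$, the total is $\theta(\bar u\bar v)\cdot\Pr[f(u_t,t)=g_t\text{ for all }t\le|\bar u|]$.
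\end{itemize}
In each case it is $\theta(\bar u\bar v)$ times a factor independent of $\bar v$. So balance is kept.\qed

\subsection*{Proof of Lemma~\ref{l:gfp}}

Take a certificate of a finite model, and let $n(\tau)$ count its injective face-tuples of type $\tau$. Then (R1) holds, and (R2) holds for small $\eps$. Summing (C2) over the tuples of type $\sigma$ gives (R3) for $\eps\le1$, since a positive integer is at least $1$.

Conversely, let $n$ be a proper solution. All types in one row extend the same $0$-type. So we may discard all types except those extending one $0$-type, keeping a positive $1$-type. The set $\mathcal T$ of types with $n(\tau)>0$ is finite. By (R1) and (R2) it is closed under $\tau\mapsto\tau|\iota$.

Form a finite structure $A_0$ from disjoint copies of the domains of the types in $\mathcal T$. For each $j$-type $\tau\in\mathcal T$ with $j\ge1$, it has a relation $U_\tau$ that holds of the injective tuples of type $\tau$ inside these copies. By Herwig's theorem \cite{Her} (see also \cite[Theorem~1.1]{HKN}), $A_0$ is an induced substructure of a finite $A_1$ such that every partial isomorphism of $A_0$ extends to an automorphism of $A_1$.

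Let the faces of $C$ be the images, under automorphisms of $A_1$, of the subsets of the copies. Every nonempty injective face-tuple lies in exactly one $U_\tau$, and these types are compatible with restriction. Together with the chosen $0$-type, they define an annotated structure on the vertices of $C$ that satisfies (C1). The automorphisms of $A_1$ act transitively on the injective face-tuples of each type.

Let $t(\tau)$ be the number of such tuples of type $\tau$. If $\tau$ extends $\sigma$, every tuple of type $\sigma$ has $t(\tau)/t(\sigma)$ extensions of type $\tau$. Give a face with an enumeration of type $\tau$ the weight $w=n(\tau)/t(\tau)$. This is well defined by (R1). Consider a marked counting position $\pi$ whose range has an enumeration $\bar u$ of type $\sigma$. Regarding $\pi$ also as a position of $\sigma$, we get
\begin{equation}\label{e:w}
\textstyle\sum_{\bar c}\gamma(\pi,\bar c)\,w(\bar u\cup\bar c)=L_{\sigma,\pi}(n)/t(\sigma)\ \rhd\ 0 .
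\end{equation}

Take $B$ and $h$ from Lemma~\ref{l:weights}. Let a fact hold in $B$ iff its arguments form a face and its image holds in $C$. Positions ranging over faces get the marks and ranks of their images. There is no equality, so (C1) is preserved. The left side of (C2) at a position of $B$ is a positive multiple of (\ref{e:w}) at its image. As $d=0$, (C2) holds. Lemma~\ref{l:cert} finishes the proof.\qed

\subsection*{Proof of Lemma~\ref{l:hull}}

With slack unknowns, the correct vectors are the projections of the solutions in $\N$ of a system $Av=b$. It has $t\le|\varphi|$ equations, exponentially many unknowns, and entries bounded by some $\Delta=2^{O(|\varphi|)}$. If there are solutions, their convex hull is a pointed rational polyhedron with recession cone $\{v\ge0:Av=0\}$ \cite[Section~16.2]{Sch}. By Cramer's rule, the extreme rays of this cone are generated by integer vectors with at most $t+1$ nonzero entries, bounded by $t!\Delta^t$.

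Let $v$ be a vertex with $s$ nonzero entries. As in \cite{ES}, distinct subsets of its support have distinct column sums. Otherwise $v\pm z$ would be solutions for some nonzero $z$ with entries in $\{-1,0,1\}$. Hence $2^s\le(2s\Delta+1)^t$, and $s$ is polynomial in $|\varphi|$.

For the same reason, $v$ dominates no nonzero solution in $\N$ of $Az=0$. So $(v,1)$ is a minimal nonzero solution of $Av-by=0$. By Pottier's bound \cite{Pot}, applied on the support, its entries are at most $(1+(s+1)\Delta)^t$.

There are exponentially many vectors within these bounds. Enumerate them, keep the solutions of $Av=b$ and of $Av=0$, and drop the slack entries.\qed

\subsection*{Proof of Lemma~\ref{l:two}}

From a certificate define $n$ as before. Decompose the vector of each element by Lemma~\ref{l:hull}, and sum the coefficients over the elements of type $\sigma$ to get $n'$ and $n''$. All rows hold for small $\eps$.

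Conversely, restrict a proper solution to one $0$-type as before, and scale it to even integers. For each $1$-type $\sigma$ take $n(\sigma)$ elements, and give the vector $b$ to $n'(\sigma,b)$ of them. Add $\sum_pn''(\sigma,p)\,p$ to the vector of one of them. By (R4), such an element exists whenever this sum is nonzero. All the vectors are correct.

By (R5), we can attach half-edges labelled by $2$-types so that each element has the numbers of each kind given by its vector, and $\tau$ is used $n(\tau)$ times in all. By (R1) and evenness, the half-edges of type $\tau$ can be paired with those of the reversed type. This gives a multigraph, possibly with loops. Number its edges $1,\dots,q$ and orient them.

Take copies $(a,t)$ of each element $a$, for $t\in\mathbb Z/(2q+1)$. Replace edge number $l$, from $a$ to $a'$, by the edges from $(a,t)$ to $(a',t+l)$. The residues $\pm1,\dots,\pm q$ are distinct and nonzero, so the result has no loops or parallel edges. Its types define an annotated structure satisfying (C1).

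Each element keeps its vector, so (C2) holds at positions with a parameter. Each $1$-type or $2$-type $\tau$ occurs $(2q+1)n(\tau)$ times. So (R3) gives (C2) at positions without parameters, where $d=0$. Apply Lemma~\ref{l:cert}.\qed

\subsection*{Proof of Lemma~\ref{l:sound}}

Let $x$ be an $S$-solution in $E$. Its sums over orbits solve the system of the mass test.

For the downward sweep of $I$, we show that all pairs $(e,a)$ with $x(e)>0$ are cleared. We use downward induction on the finitely many values $a$ concerned. Choose $t$ with $D_t=D_{t+1}$. By induction, every column in the support of $x$ that contains $a$ lies in $E_t(a)$. Only columns containing $a$ contribute to rows containing $a$. So the restriction of $x$ to them is an $(S\cup\{a\})$-solution in $E_t(a)$, and their pairs at $a$ are cleared. The upward sweep is symmetric.\qed

\subsection*{Proof of Lemma~\ref{l:signed}}

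Let $d_i$ delete the $i$-th coordinate, so that $d_ld_i=d_{i-1}d_l$ for $l<i$. Given $\omega_0,\dots,\omega_{j-1}$, start with $u=0$ and treat $i=1,\dots,j$ in turn. Suppose $d_lu=\omega_{j-1}$ for all $l<i$, and put $z=\omega_{j-1}-d_iu$. For $l<i$ we have
\[ d_lz=\omega_{j-2}-d_{i-1}d_lu=0. \]

Form $z'$ by inserting a new $i$-th entry into each tuple of $z$. If $i<j$, insert $a-\eta$, where $a$ is the present $i$-th entry. Here $\eta>0$ is one fixed rational, smaller than all distances between the values in $z$ and the ends of $I$. If $i=j$, append one fixed point of $I$ above all values in $z$.

Then $d_iz'=z$. For $l<i$, the combination $d_lz'$ arises from $d_lz=0$ by the same insertion, so it is zero. Thus $u+z'$ has the required property for all $l\le i$, and we replace $u$ by it. The final $u$ is $\omega_j$.\qed

\subsection*{Proof of Lemma~\ref{l:dom}}

Identify $O$ with the convex open subset of $\Q^r$ formed by the tuples of values outside $S$. Call $\delta\in\Q^r$ \emph{short at $p\in O$} if each $|\delta_i|$ is below half of every distance between distinct points of $S$ and $p$. All pairs $(p,p+\delta)$ with $\delta$ short and of a given sign pattern lie in one orbit. So they compare in the same way. Any segment in $O$ can be cut into short steps with its own sign pattern. By transitivity, the comparison of $p$ with $p+\delta$ depends only on the signs of $\delta$.

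Let $Z$ be the set of $\delta$ whose sign pattern gives $p+\delta\sqsubseteq p$. It contains $\delta$ or $-\delta$ for every $\delta$. It is closed under addition, as we see by scaling both summands down. Reverse some axes so that $Z$ contains the negative of each unit vector.

Suppose that for each $i$ there is $\delta^i\in Z$ with $\delta^i_i>0$. Enlarging these entries, we make $\sum_i\delta^i$ positive in all coordinates. Adding negative multiples of unit vectors gives $Z=\Q^r$, so $O$ is a single class, contrary to the assumption. Hence for some $i$, $\delta_i>0$ always implies $p\sqsubset p+\delta$. This coordinate is dominant.\qed

\subsection*{Proof of Lemma~\ref{l:complete}}

Suppose $\core_S(E)\ne E$. We show that some test rejects. Write $c$ for $c_S$, and let $W$ be the space of finitely supported rational vectors on the rows containing $S$.

\smallskip\noindent\emph{An invariant ordering.}
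Consider the sets $\Pi\subseteq W$ such that
\begin{itemize}
\item $\Pi$ is closed under addition and under multiplication by positive rationals;
\item $\Pi$ contains $w$ or $-w$ for every $w\in W$;
\item $c(e)\in\Pi$ for $e\in E$, and $-c(e)\notin\Pi$ for $e\in E\setminus\core_S(E)$.
\end{itemize}
They form a closed subset of the compact space $\{0,1\}^W$.

This subset is nonempty. Take a finite $E_0\subseteq E$. If $e\in E_0$ is outside the core, then $-c(e)$ is not in the cone generated by $c(E_0)$. By Farkas' lemma, some linear functional is nonnegative on $c(E_0)$ and positive at $c(e)$. The sum of these functionals defines a half-space that meets the conditions for $E_0$. Compactness gives a set $\Pi$ for all of $E$.

The group $\Aut_S$, with the topology of pointwise convergence, acts continuously on these sets. Pestov's theorem \cite{Pes} says that every continuous action of $\Aut$ on a nonempty compact Hausdorff space has a fixed point. The group $\Aut_S$ is a finite product of copies of $\Aut$, so we can apply the theorem to one factor after another. We obtain an invariant $\Pi$. Write $u\preceq w$ for $w-u\in\Pi$.

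For $u,w\in\Pi$, write $u\sqsubseteq w$ if $u\preceq nw$ for some integer $n\geq1$. This is an invariant total preorder, which compares orders of magnitude. A positive combination of members of $\Pi$ is equivalent to its $\sqsubseteq$-greatest summand. We compare columns $e$ through their vectors $c(e)$.

\smallskip\noindent\emph{Case 1: $E$ has a $\sqsubseteq$-greatest column $e^*$.}
Then $c(e^*)\succ0$. On the span of $c(E)$, the formula
\[ F(w)=\inf\{q\in\Q:\ w\preceq q\,c(e^*)\} \]
defines a real-valued linear functional. It is nonnegative on $c(E)$, and $F(c(e^*))=1$. For $g\in\Aut_S$ the column $ge^*$ is also greatest. So $\chi(g)=F(c(ge^*))$ is positive, and invariance of $\preceq$ gives $F(gw)=\chi(g)F(w)$.

Let $e,e',e''$ in the orbit of $e^*$ arise by increasing one value twice, without reaching another value or a point of $S$. The pairs $(e,e')$, $(e',e'')$ and $(e,e'')$ lie in one orbit. So they have the same positive ratio $\rho$ of $F$-values, and $\rho^2=\rho$ gives $\rho=1$. Such moves and their inverses connect the orbit. Hence $\chi=1$, and $F\circ c$ has a constant value $F(O)$ on each orbit $O\subseteq E$.

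Suppose the mass test rejects nothing. Then its system has a strictly positive rational solution $\bar x$. An orbit $O$ of columns or rows is a product, over the $S$-intervals, of sets of increasing tuples. Let $\omega_O$ be the corresponding product of the combinations from Lemma~\ref{l:signed}. Its coefficients sum to $1$.

For $e\in O$, each row occurring in $c(e)$ arises by deleting some coordinates of $e$ and changing the label. Its coefficient depends only on $O$, the new label and the deleted places. By Lemma~\ref{l:signed},
\[ \sum_{e\in O}\omega_O(e)\,c(e)=\sum_{O'}\bar c(O,O')\,\omega_{O'}. \]
Multiply by $\bar x(O)$ and sum over $O$. The right side becomes $0$. But $F$ maps the left side to $\sum_O\bar x(O)F(O)>0$, a contradiction.

\smallskip\noindent\emph{Case 2: $E$ has no greatest column.}
There are finitely many orbits, so some orbit $O$ is cofinal in $E$. It has at least two classes. Let $\lambda$ be a dominant coordinate, with values in the $S$-interval $I$. By symmetry, assume that $\lambda(e)<\lambda(e')$ implies $e\sqsubset e'$. We show that the downward sweep of $I$ rejects.

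Let $T$ be the set of $f\in E$ with $e\sqsubseteq f$ for some $e\in O$. For $f\in T$ put
\[ J(f)=\{\lambda(e):\ e\in O,\ e\sqsubseteq f\},\qquad \beta(f)=\sup J(f). \]
The set $J(f)$ is a nonempty initial segment of $I$. It is bounded in $I$, because $f\sqsubset e'$ for some $e'\in O$. It is also preserved by all automorphisms fixing $\val(f)$ pointwise. If $\beta(f)$ were not in $\val(f)$, such an automorphism could carry a point across it. Therefore $\beta(f)\in\val(f)\cap I$. Directly from the definition:
\begin{enumerate}
\item[(a)] $T$ is invariant, and $\beta(gf)=g(\beta(f))$ for $g\in\Aut_S$;
\item[(b)] if $f\in T$ and $f\sqsubseteq f'$, then $f'\in T$ and $\beta(f)\le\beta(f')$.
\end{enumerate}

We prove by induction on $t$ that $(f,\beta(f))\notin D_t$ for all $f\in T$. This is clear for $t=0$. Suppose $(f,a)\in D_{t+1}$ with $a=\beta(f)$. There is an $(S\cup\{a\})$-solution $x$ in $E_t(a)$ with $x(f)>0$. Let $f'$ be a $\sqsubseteq$-greatest column in its support. By (b), $f'\in T$ and $\beta(f')\ge a$. If $\beta(f')>a$, the definition of $E_t(a)$ gives $(f',\beta(f'))\in D_t$, contrary to the induction hypothesis. So $\beta(f')=a$.

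The vector $w=\sum_ex(e)c(e)$ is equivalent to $c(f')$, and it vanishes on all rows containing $a$. Choose $g\in\Aut_S$ that moves $a$ and fixes all other values occurring in the support of $x$. Then $gw=w$, so $gf'$ and $f'$ are equivalent. By (b), $\beta(gf')=a$. By (a), $\beta(gf')=g(a)\ne a$. This contradiction completes the induction.

Since $T\supseteq O$ is nonempty, the sweep rejects a column.\qed

\subsection*{Proof of Lemma~\ref{l:alg}}

To compute $\core_S(E)$, delete rejected columns until no test rejects. By Lemma~\ref{l:sound} the deletions do not change the core. By Lemma~\ref{l:complete} the remaining set is the core. The sweeps call the procedure recursively for $S\cup\{a\}$. One point $a$ of the interval suffices in each round, since $\Aut_S$ is transitive on it. No call is needed when $|S|=m$.

An orbit of columns or rows containing $S$ is given by a label and the places occupied by $S$. So there are at most $K=N2^m$ orbits. One call has at most $K+1$ passes through the tests. Each pass has $O(m)$ sweeps, and each sweep has at most $mK+1$ rounds. The recursion has depth at most $m$. In total we solve $K^{O(m)}$ ordinary linear programs, each of size polynomial in $K$ and $b$.

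For the second claim, note that the run depends only on the outcomes of mass tests. An unknown can be positive in a nonnegative solution iff it is positive in one of minimal support. By Cramer's rule, this is determined by the signs of the minors of the matrix $\bar c$.

This matrix has at most $K$ rows and columns, and each of its entries is a sum of at most $2^m$ entries of the program. So each minor is an integer polynomial in $\eps$ with coefficients bounded by $H=K!\,(2^{m+1}\Delta)^K$. For $0<\eps\le\eps_0=1/(H+2)$, such a polynomial has the sign of its lowest nonzero coefficient, or is identically zero. Hence the whole run is the same for all these $\eps$.\qed

\end{document}
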